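\documentclass[a4paper,10pt]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{xspace}
\usepackage[margin=3cm]{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\SATF}{{\normalfont SAT/Flip}\xspace}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{claim}[definition]{Claim}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}

\setkomafont{paragraph}{\normalfont\itshape}
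\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE \textbf{Complexity of Swap Heuristics for Facility Location and $K$-Means in the Plane}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Swap heuristics for facility location and $K$-means exchange a few open facilities at a time until no exchange lowers the cost.
Brauer proved that single-swap is tightly PLS-complete for metric facility location and discrete $K$-means, first with weights and later without them.
His point sets need a dimension linear in their size, and he asked whether a constant dimension suffices.
We show that both problems, and also $K$-medoids, are tightly PLS-complete for unweighted points in the Euclidean plane.
This holds for single-swap and for every other fixed swap size.
The dimension is optimal unless every problem in PLS can be solved in polynomial time.
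Moreover, local search on $n$ points in the plane can need exponentially many steps under every pivoting rule, even if each step may exchange $n^{1-\epsilon}$ facilities.
\end{abstract}

\section{Introduction}

Facility location and center-based clustering both ask for a small set of facilities that lies close to a given set of clients.
A standard heuristic starts from any solution and keeps exchanging open facilities for closed ones while this pays off.
Its guarantees are particularly good in low-dimensional Euclidean space, where local optima for a large constant swap size are nearly optimal.
The known proofs that local optima are hard to find do not apply to this setting.
In this paper we prove hardness for points in the plane.

\subsection{Problem Definitions}

All our instances consist of a finite set $C\subset\Z^2$ of distinct, unweighted points, with coordinates written in binary.
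Every point is both a client and a possible facility.
For a nonempty set $O\subset C$ of open facilities and $q\in\{1,2\}$ let
\[ \cost_q(O) = \sum_{c\in C}\min_{o\in O}\norm{c-o}^q \ . \]
We consider three problems.
\begin{itemize}
\item \textsc{Metric Uncapacitated Facility Location} (MUFL) in the plane: given $C$ and a single integer opening cost $f$, minimize $\cost_1(O)+f\abs{O}$.
\item \textsc{Discrete $K$-Means} (DKM) in the plane: given $C$ and $K$, minimize $\cost_2(O)$ subject to $\abs{O}=K$.
\item \textsc{$K$-Medoids} (KMED) in the plane: given $C$ and $K$, minimize $\cost_1(O)$ subject to $\abs{O}=K$.
\end{itemize}
The first two are special cases of the problems in \cite{brauer17}, which allow client weights, arbitrary metrics and opening costs for MUFL, and arbitrary dimension for DKM.

It is not known how to compare sums of square roots in polynomial time.
For $q=1$ we therefore follow the usual convention of rounding each distance up to an integer, which again gives a metric.
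This matters only for membership in PLS.
Our reductions are proved for both exact and rounded distances.

\subsection{Local Search}

A local search problem assigns a neighbourhood to every feasible solution, and asks for a solution that has no better neighbour.
It belongs to the class PLS if a first solution, the cost of a solution, and a better neighbour (if there is one) can all be computed in polynomial time \cite{johnson88}.
We call such a problem \emph{tightly PLS-complete} if weighted \textsc{Max 2-Sat} with the flip neighbourhood has a tight PLS-reduction to it; see Section~\ref{sec:prelim}.
Besides PLS-completeness, this has two consequences \cite{schaeffer91}.
Some initial solutions are exponentially many improving steps away from all local optima, and it is PSPACE-hard to find a local optimum that is reachable from a given solution.

For an integer $p\geq 1$, the \emph{$p$-swap neighbourhood} of $O$ consists of all feasible $O'$ with
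\[ \abs{O\setminus O'}\leq p \quad\text{and}\quad \abs{O'\setminus O}\leq p \ . \]
We write MUFL/$p$-Swap, DKM/$p$-Swap and KMED/$p$-Swap for the resulting problems in the plane.
For fixed $p$ they belong to PLS.
The case $p=1$ is \emph{single-swap}.

\subsection{Related Work}

Single-swap local optima are constant-factor approximations for metric facility location and $K$-median \cite{arya04} and for $K$-means \cite{kanungo04}.
In fixed dimension, $p$-swap with a large constant $p$ yields approximation schemes for $K$-means, $K$-median and uniform facility location \cite{cohen16,friggstad16}.
To run in polynomial time, these algorithms stop when the available improvements become small.

Alekseeva, Kochetov and Plyasunov proved tight PLS-completeness results for the median problem with general cost matrices \cite{alekseeva08}.
The work closest to ours is that of Brauer.
He showed that single-swap is tightly PLS-complete for weighted MUFL and weighted DKM, and asked about unweighted instances and about constant dimension \cite{brauer17}.
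He settled the unweighted case in \cite{brauer17b}.
There he also proved that his point sets have no isometric embedding in sublinear dimension, so that the second question needs a different construction.
Manthey, Morawietz, van Rhijn and Sommer proved PLS-hardness of the Hartigan--Wong method and of the flip heuristic for Euclidean \textsc{Max Cut}, again with unbounded dimension \cite{manthey24}.
Lloyd's algorithm, which is a different heuristic, can take exponentially many steps in the plane \cite{vattani11}.

Our proof passes through a constraint problem on a grid.
Constraint problems with bounded domain and bounded degree are tightly PLS-complete when the constraint graph is otherwise unrestricted \cite{dumrauf13}.
On paths they can be solved in polynomial time, although local search may need exponentially many steps there \cite{heimann26}.

\subsection{Our Contribution}

We answer Brauer's question on the dimension.
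The same construction avoids weights, replaces the general metric of MUFL by the Euclidean plane, and covers all swap sizes.

\begin{theorem}\label{thm:main}
For every fixed $p\geq 1$, the problems {\normalfont MUFL/$p$-Swap}, {\normalfont DKM/$p$-Swap} and {\normalfont KMED/$p$-Swap} are tightly PLS-complete for unweighted sets of distinct points in the Euclidean plane.
\end{theorem}

Appending zero coordinates gives the result in every dimension greater than two.
On the line, clusters are intervals, and dynamic programming finds a global optimum of each problem in polynomial time.
Hence the dimension cannot be lowered unless all of PLS is solvable in polynomial time.

The lower bound on the number of steps extends to almost linear swap sizes.

\begin{theorem}\label{thm:large}
For each of the three problems and each $\epsilon\in(0,1)$, there are $\zeta>0$ and instances in the plane with arbitrarily large numbers $n$ of points, each with an initial solution, such that the following holds.
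Every sequence of improving $\lfloor n^{1-\epsilon}\rfloor$-swaps that leads from the initial solution to a single-swap local optimum has length at least $2^{n^{\zeta}}$.
\end{theorem}

The proof has two stages.
In Section~\ref{sec:grid} we simulate the flip heuristic by a cost function on a grid in which only adjacent cells interact.
In Sections~\ref{sec:mufl} and~\ref{sec:km} we realize any such function by a constant number of unweighted points per cell, which proves Theorem~\ref{thm:main}.
Theorem~\ref{thm:large} is derived in Section~\ref{sec:large}.

Several ingredients have earlier sources.
Letting two copies of a computation take turns goes back to Krentel \cite{krentel89} and to Sch\"affer and Yannakakis \cite{schaeffer91}.
Our treatment of inconsistent configurations is modelled on local checking and global reset in self-stabilizing systems \cite{awerbuch94}.
Representing the values of a grid cell by slightly displaced points is familiar from geometric reductions from grid tiling, used for clustering in \cite{cohen18}.
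The analysis through reasonable solutions follows \cite{schaeffer91,brauer17}, and Section~\ref{subsec:kmproof} uses the pairing argument of Arya et al.\ \cite{arya04}.

\section{Preliminaries}\label{sec:prelim}

The \emph{transition graph} of an instance has an arc from each solution to each of its strictly better neighbours.
A \emph{PLS-reduction} is a pair $(\Phi,\Psi)$ of polynomial-time maps.
The map $\Phi$ takes an instance $I$ of one problem to an instance $\Phi(I)$ of another.
The map $\Psi$, which may depend on $I$, takes solutions of $\Phi(I)$ to solutions of $I$, and local optima to local optima.
The reduction is \emph{tight} if for every $I$ there is a set $\cR$ of solutions of $\Phi(I)$ with three properties.
\begin{enumerate}
\item Every local optimum of $\Phi(I)$ lies in $\cR$.
\item Given a solution $T$ of $I$, some $O\in\cR$ with $\Psi(O)=T$ can be found in polynomial time.
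\item If a path in the transition graph of $\Phi(I)$ leads from $O\in\cR$ to $O'\in\cR$ and has no inner vertex in $\cR$, then $\Psi(O')$ equals $\Psi(O)$ or is a strictly better neighbour of it.
\end{enumerate}

In \SATF we are given clauses of two literals with positive integer weights, and we maximize the weight of the satisfied clauses.
Two truth assignments are neighbours if they differ in one variable.
We write $s$ for the encoding length of the instance $I$.

\begin{theorem}[\cite{schaeffer91}]\label{thm:sat}
\SATF is PLS-complete, and it is PSPACE-hard to find a local optimum that is reachable from a given assignment.
Moreover, there are $\zeta_0>0$ and infinitely many instances with an assignment from which every path in the transition graph to a local optimum has length at least $2^{s^{\zeta_0}}$.
\end{theorem}

For an assignment $T$, let $S(T)$ be the result of the first improving flip in the order of the variables.
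If $T$ is locally optimal, let $S(T)=T$.
For a statement $A$, the bracket $[A]$ is $1$ if $A$ holds and $0$ otherwise.

\section{The Grid Reduction}\label{sec:grid}

A \emph{grid instance} consists of a rectangular grid graph, whose vertices we call \emph{cells}, a set of $D$ \emph{values}, and a $D\times D$ table $E_e$ of integers for each edge $e$.
A \emph{configuration} $\sigma$ assigns a value to each cell.
Its \emph{energy} is
\[ E(\sigma)=\sum_{e=(v,w)} E_e(\sigma_v,\sigma_w) \ . \]
We also use terms that depend on a single cell, since these can be added to the table of an incident edge.

\begin{proposition}\label{prop:grid}
There is an absolute constant $D$ with the following property.
Given an instance $I$ of \SATF and $p\geq1$, one can construct a grid instance with $D$ values and $L$ cells, $3p<L\leq p\cdot s^{\cO(1)}$, in time polynomial in $s$ and $p$.
It comes with a set of \emph{clean} configurations and a polynomial-time map $\psi$ from configurations to truth assignments, such that:
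\begin{itemize}
\item[(G1)] If $\sigma$ is not clean, or if $\psi(\sigma)$ is not locally optimal, then $E(\sigma)$ can be lowered by changing one cell.
\item[(G2)] If $\sigma$ is clean, $\sigma'$ differs from $\sigma$ in at most $p$ cells, and $E(\sigma')\leq E(\sigma)$, then $\sigma'$ is clean and $\psi(\sigma')\in\{\psi(\sigma),S(\psi(\sigma))\}$.
\item[(G3)] Given $T$, a clean $\sigma$ with $\psi(\sigma)=T$ can be found in polynomial time.
\end{itemize}
\end{proposition}

Property (G2) includes changes that leave the energy equal.
We need this because the geometric construction may break ties in either direction.

A clean configuration will be a snapshot of a head that sweeps down and up through the grid.
On the way down it computes $S(T)$ from $T$, and on the way up it brings the result back to the top.
We first describe these two computations, then the clean configurations, and finally the energy.

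\subsection{Tilings}

Let $I$ have $\nu$ variables.
To an assignment $T$ we associate the integer
\[ 2^{\nu}\cdot(\text{weight of the clauses not satisfied by } T)+(T\text{ read as a binary number}) \ . \]
Let $z_1(T),\dots,z_\ell(T)$ be its binary digits, least significant first, where $\ell=s^{\cO(1)}$ is the same for all $T$.
If $S(T)\neq T$, then at the largest position $j$ where $z(T)$ and $z(S(T))$ differ we have $z_j(T)=1$ and $z_j(S(T))=0$.
For $1\leq j\leq\ell+1$ put
\[ \mu_j(T)=[\,z(T)\text{ and }z(S(T))\text{ differ at some position}\geq j\,] \ . \]

A \emph{word} is a sequence of $\ell$ pairs of bits.
The two bits of a pair are its \emph{digit} and its \emph{mark}.
A word \emph{encodes} $T$ if its digits are $z(T)$, and it is \emph{valid} if it encodes some assignment.
For a word $y$ that encodes $T$, let $F_\dn(y)$ be the word with digits $z_j(S(T))$ and marks $\mu_j(T)$, and let $F_\up(y)=y$.

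The grid has $m\geq\ell$ columns, an even number $h$ of rows, and $L=mh$ cells.
We number the cells $1,\dots,L$ along a snake: the top row from left to right, the next row from right to left, and so on.
This is the \emph{$\dn$-order}, and its reverse is the \emph{$\up$-order}.
Since $h$ is even, the two orders are mirror images of each other.
The next lemma is a version of the usual tableau of a computation.

\begin{lemma}\label{lem:tiles}
In polynomial time one can choose $m$ and $h>3p$ with $L\leq p\cdot s^{\cO(1)}$, and for each $X\in\{\dn,\up\}$ the following data: for each cell a set of \emph{allowed tiles} out of a fixed set of $64$, and for each edge a condition saying which tiles \emph{match}.
In the first $\ell$ columns, each tile in the first row of the $X$-order displays an \emph{input} pair, and each tile in the last row displays an \emph{output} pair.
Call a choice of allowed tiles for all cells that match along all edges a \emph{tiling}.
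Then:
\begin{itemize}
\item[(T1)] For each valid word $y$ there is a tiling $\cT_X(y)$ with input $y$ and output $F_X(y)$, computable in polynomial time. There are no other tilings.
\item[(T2)] If allowed tiles on an initial segment of the $X$-order match each other, and the input pairs they display agree with a valid word $y$, then these tiles agree with $\cT_X(y)$.
\item[(T3)] If $y\neq y'$ are valid, then $\cT_X(y)$ and $\cT_X(y')$ differ in every row.
\end{itemize}
\end{lemma}

\begin{proof}
Each cell receives a four-bit \emph{symbol} from its neighbour in the previous row, and a two-bit \emph{carry} from its predecessor in the $X$-order.
These six bits are its tile.
A table, which may depend on the cell, determines from the tile the symbol and the carry that the cell passes on.
Adjacent tiles match if the later cell receives what the earlier one passes to it.

A symbol consists of a \emph{fixed pair}, which no table alters, and two \emph{registers}.
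In the first row we allow only symbols whose registers equal their fixed pair.
This pair is the input in the first $\ell$ columns, and must be $00$ in the others.
The first cell must receive the carry $00$.
The output consists of the registers passed on by the last row in the first $\ell$ columns.

Two rows can execute a Boolean gate on any of the $2m$ registers.
The first row loads the two arguments into the carry, and the second writes the result into the target register.
Take a circuit of size $s^{\cO(1)}$ that decides whether $y$ is valid and, if it is, computes $F_X(y)$.
We execute its gates on fresh registers and then copy the result to the first $\ell$ columns.
The last row loads the validity bit into the carry.
At the last cell we allow only tiles that pass on a carry reporting a valid input.
Idle rows and columns make $m$ and $h$ the same for both directions, with $h$ even and $h>3p$.

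Every tile is determined by the input pair of its cell, if there is one, and by the earlier tiles.
This gives (T1) and (T2).
The fixed pairs spell out $y$ in every row, which gives (T3).
\end{proof}

\subsection{Clean Configurations}

An \emph{ordinary value} is a triple consisting of a \emph{phase} in $\Z/4\Z$, a $\dn$-tile and an $\up$-tile.
There are two further values, $\bot$ and $\star$, so $D=4\cdot64^2+2$.
We write $g_t$ for the phase of cell $t$.

\begin{definition}
A configuration is \emph{clean} if all its values are ordinary and it obeys the following rules.
\begin{itemize}
\item[(C1)] Each cell has allowed tiles.
\item[(C2)] For each $t<L$, either $g_t=g_{t+1}$, or $g_t$ is odd and $g_{t+1}$ is even.
\item[(C3)] For each edge $\{t,t'\}$ with $t<t'$, the $\dn$-tiles match unless $g_t=g_{t'}+1$, and the $\up$-tiles match unless $g_{t'}=g_t+1$.
\item[(C4)] In each of the first $\ell$ columns: if the top cell has odd phase, then its $\dn$-input equals its $\up$-output; if the bottom cell has even phase, then its $\up$-input equals its $\dn$-output.
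\end{itemize}
\end{definition}

By (C2), the phases of a clean configuration are described by a unique $g\in\{0,2\}$ and a unique \emph{time} $\tau\in\{0,\dots,2L-1\}$, as follows.
\begin{itemize}
\item If $\tau<L$, then the cells $1,\dots,\tau$ have phase $g+1$ and the others have phase $g$.
\item If $\tau\geq L$, then the cells $1,\dots,2L-\tau$ have phase $g+1$ and the others have phase $g+2$.
\end{itemize}

Suppose that $\tau<L$.
Then (C3) exempts no pair of $\up$-tiles, so these form a tiling $\cT_\up(y)$ with $y$ valid.
Its output is $y$.
By (C3), (C4) and (T2), the $\dn$-tiles of the first $\tau$ cells agree with $\cT_\dn(y)$.

Suppose that $\tau\geq L$.
By the same argument, the $\dn$-tiles form a tiling $\cT_\dn(y)$ with $y$ valid, and the $\up$-tiles of the last $\tau-L$ cells agree with $\cT_\up(F_\dn(y))$.

In both cases we define $\psi(\sigma)$ to be the assignment encoded by $y$.
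Configurations that are not clean are mapped to an arbitrary fixed assignment.

\begin{lemma}\label{lem:step}
Let $\sigma$ be clean with time $\tau$ and $\psi(\sigma)=T$.
There is a clean $\sigma^+$ that differs from $\sigma$ in one cell and has the following properties.
If $\tau<2L-1$, then it has time $\tau+1$ and $\psi(\sigma^+)=T$.
If $\tau=2L-1$, then it has time $0$ and $\psi(\sigma^+)=S(T)$.
\end{lemma}

\begin{proof}
Let $y$ be as above.
If $\tau<L$, increment the phase of cell $t=\tau+1$ and give this cell its $\dn$-tile from $\cT_\dn(y)$.
Rules (C1) and (C2) still hold, and the $\up$-tiles still form a tiling.
The $\dn$-tiles of the cells $1,\dots,t$ match each other, as they agree with $\cT_\dn(y)$.
Those of the cells $t+1,\dots,L$ match each other because they did so before.
The edges between these two groups are exempt in (C3).
Rule (C4) holds at $t$, since its phase is now odd, and $y$ is both the input of $\cT_\dn(y)$ and the output of $\cT_\up(y)$.

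If $\tau\geq L$, increment the phase of cell $2L-\tau$ and give this cell its $\up$-tile from $\cT_\up(F_\dn(y))$.
The rules are verified symmetrically.

The tiling that defines $\psi$ changes only if $\tau=L-1$, when it becomes $\cT_\dn(y)$, or if $\tau=2L-1$, when it becomes $\cT_\up(F_\dn(y))$.
The word $F_\dn(y)$ encodes $S(T)$.
\end{proof}

\begin{lemma}\label{lem:close}
Let $\sigma,\sigma'$ be clean and differ in at most $p$ cells, and let $T=\psi(\sigma)$ and $T'=\psi(\sigma')$.
Then $T'=T$, or $T'=S(T)$, or $T=S(T')$.
\end{lemma}

\begin{proof}
The steps of Lemma~\ref{lem:step} arrange the $4L$ possible phase sequences in a cycle.
Any $2L$ consecutive steps increment each phase exactly twice.
Hence two sequences at distance $i\leq 2L$ on the cycle differ in at least $i/2$ cells.
The statement is symmetric, so we may assume that the phases of $\sigma'$ are at most $2p<L$ steps ahead of those of $\sigma$.
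Let $y$ and $y'$ be the words that define $T$ and $T'$.

If both times are below $L$, or both are at least $L$, then $\sigma$ contains $\cT_X(y)$ and $\sigma'$ contains $\cT_X(y')$ for the same $X$.
As $h>p$, these tilings agree in some row, and (T3) gives $y'=y$.

Otherwise, $\sigma$ is at most $2p$ steps from the end of its sweep.
Let $X$ be the direction of this sweep.
In all but at most $2p$ cells, the $X$-tiles of $\sigma$ agree with $\cT_X(\tilde y)$, where $\tilde y=y$ if $X=\dn$ and $\tilde y=F_\dn(y)$ if $X=\up$.
The $X$-tiles of $\sigma'$ form $\cT_X(y')$.
So these two tilings differ in at most $3p<h$ cells, and (T3) gives $y'=\tilde y$.
Thus $T'\in\{T,S(T)\}$.
\end{proof}

\subsection[Construction of E]{Construction of $E$}

The energy has five parts $E^{(0)},\dots,E^{(4)}$.
The part $E^{(0)}$ drives the sweeps.
The others repair configurations that are not clean.

For $j\leq\ell$, let $b_j$ be the digit of the $\dn$-input of cell $j$ if $g_j$ is odd, and the digit of its $\up$-output if $g_j$ is even.
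Let $m_j$ be the mark of its $\up$-output.
Define
\begin{align*}
Q &= \sum_{j=1}^{\ell}4^j b_j+\sum_{j=1}^{\ell-1}2\cdot4^j\, m_{j+1}\,[g_{j+1}=g_j+1] \ ,\\
E^{(0)} &= 2L\cdot Q-L\,[g_1\text{ is odd}]+\sum_{t=1}^{L-1}(L-t)\bigl([g_t=g_{t+1}+1]-[g_{t+1}=g_t+1]\bigr) \ .
\end{align*}
Each term depends on one cell or on two adjacent cells.
A term is taken to be $0$ if one of its cells has the value $\bot$ or $\star$.

\begin{lemma}\label{lem:energy}
For clean $\sigma$, the number $E^{(0)}(\sigma)$ depends only on $T=\psi(\sigma)$ and the time $\tau$.
Denote it by $e(T,\tau)$.
It is strictly decreasing in $\tau$.
If $S(T)\neq T$, then $e(T,\tau)>e(S(T),\tau')$ for all $\tau,\tau'$.
\end{lemma}

\begin{proof}
Inserting the two forms of the phase sequence gives $E^{(0)}=2LQ-\tau$.
Let $V(T)=\sum_j4^jz_j(T)$, and for $0\leq t\leq\ell$ let
\[ Q_t=\sum_{j\leq t}4^jz_j(T)+\sum_{j>t}4^jz_j(S(T))+2\cdot4^t\mu_{t+1}(T) \ . \]
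If $\tau\leq 2L-\ell$, then $Q=V(T)=Q_\ell$.
Otherwise $Q=Q_{2L-\tau}$.
For $1\leq t\leq\ell$ we have
\[ Q_{t-1}-Q_t=4^t\Bigl(z_t(S(T))-z_t(T)+\tfrac12\mu_t(T)-2\mu_{t+1}(T)\Bigr) \ . \]
If $\mu_t(T)=0$, the parenthesis is $0$.
If $\mu_t(T)=1$ and $\mu_{t+1}(T)=0$, then $t$ is the largest position where the digits differ, and the parenthesis is $-\frac12$.
If $\mu_{t+1}(T)=1$, it is at most $1+\frac12-2$.
So $Q$ does not increase with $\tau$, and $e(T,\tau)$ strictly decreases.

If $S(T)\neq T$, then $Q\geq Q_0=V(S(T))+2$.
Since $\tau<2L$, we get
\[ e(T,\tau)>2L\cdot V(S(T))=e(S(T),0)\geq e(S(T),\tau') \ . \qedhere \]
\end{proof}

Given $T$, take a word $y$ that encodes it.
Give all cells phase $1$ and their tiles from $\cT_\dn(y)$ and $\cT_\up(y)$.
This configuration $\sigma^T$ is clean, and $\psi(\sigma^T)=T$.
We fix one configuration of this form and call it $\sigma^\circ$.

The value $\bot$ switches off all rules at its cell, and $\star$ stands for the value of its cell in $\sigma^\circ$.
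Formally, we regard (C1)--(C4) as a list of individual rules, each concerning one cell or two adjacent cells.
A rule is \emph{violated} if none of its cells has the value $\bot$, and the rule fails when each $\star$ is replaced by the corresponding value of $\sigma^\circ$.
Define
\begin{align*}
E^{(4)}&=\text{number of violated rules} \ ,\\
E^{(3)}&=\sum_{t<L}t\,[\sigma_t\text{ is ordinary and }\sigma_{t+1}\text{ is not}] \ ,\\
E^{(2)}&=\sum_{t<L}(L-t)\,[\sigma_t=\bot\text{ and }\sigma_{t+1}\neq\bot] \ ,\\
E^{(1)}&=\sum_{t\leq L}\bigl(2[\sigma_t=\bot]+[\sigma_t=\star]\bigr) \ .
\end{align*}
Let $U$ be an integer upper bound on all $\abs{E^{(i)}}$, obtained by adding up the largest absolute values of their terms.
We set
\[ E=\sum_{i=0}^{4}(2U+1)^i\,E^{(i)} \ . \]
This is a grid instance whose entries have polynomial length.
Comparing energies amounts to comparing the vectors $(E^{(4)},\dots,E^{(0)})$ lexicographically.

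\begin{lemma}\label{lem:reset}
If $\sigma$ is not clean, then its energy is larger than that of every clean configuration, and it can be lowered by changing one cell.
\end{lemma}

\begin{proof}
The parts $E^{(1)},\dots,E^{(4)}$ are nonnegative, and they all vanish exactly on the clean configurations.
This proves the first claim.
For the second, note that writing $\bot$ never creates a violated rule.
Let $i\geq1$ be the largest index with $E^{(i)}(\sigma)>0$.

\paragraph{Case $i=4$:}
Write $\bot$ into a cell of a violated rule.
This lowers $E^{(4)}$.

\paragraph{Case $i=3$:}
Take $t$ such that $\sigma_t$ is ordinary and $\sigma_{t+1}$ is not, and write $\bot$ into cell $t$.
Then $E^{(3)}$ loses $t$ and gains at most $t-1$.

\paragraph{Case $i=2$:}
Take $t$ with $\sigma_t=\bot\neq\sigma_{t+1}$, and write $\bot$ into cell $t+1$.
The part $E^{(3)}$ remains $0$, because the predecessor of the changed cell is not ordinary.
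The part $E^{(2)}$ loses $L-t$ and gains at most $L-t-1$.

\paragraph{Case $i=1$:}
Now $\sigma$ consists of a possibly empty prefix of $\star$'s, followed either only by $\bot$'s or only by ordinary values.
If $\bot$ occurs, change the first $\bot$ to $\star$.
No rule becomes violated, because all cells without $\bot$ are then read as in $\sigma^\circ$.
If $\bot$ does not occur, replace the last $\star$ by the corresponding value of $\sigma^\circ$, which affects no rule.
In both cases $E^{(3)}$ and $E^{(2)}$ remain $0$, and $E^{(1)}$ decreases.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:grid}}

The configurations $\sigma^T$ give (G3).
If $\sigma$ is not clean, then (G1) follows from Lemma~\ref{lem:reset}.
If $\sigma$ is clean and $\psi(\sigma)$ is not locally optimal, then $E(\sigma^+)<E(\sigma)$ by Lemmas~\ref{lem:step} and~\ref{lem:energy}.

In (G2), the configuration $\sigma'$ is clean by Lemma~\ref{lem:reset}.
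Let $T=\psi(\sigma)$ and $T'=\psi(\sigma')$.
If $T'\notin\{T,S(T)\}$, then Lemma~\ref{lem:close} gives $T=S(T')\neq T'$.
Lemma~\ref{lem:energy} then gives $E(\sigma')>E(\sigma)$, a contradiction.
\hfill$\square$

\section{The Facility Location Reduction}\label{sec:mufl}

We now turn the grid instance into a point set.

\begin{proposition}\label{prop:mufl}
For every fixed $p$, there is a tight PLS-reduction from \SATF to {\normalfont MUFL/$p$-Swap} in the plane.
\end{proposition}

We give the construction, prove that it is a PLS-reduction, and then prove tightness.
Proposition~\ref{prop:mufl} needs only $q=1$.
We treat $q\in\{1,2\}$ throughout so that Section~\ref{sec:km} can reuse the results.

\subsection[Construction of Phi and Psi]{Construction of $\Phi$ and $\Psi$}\label{subsec:construction}

Take the grid instance of Proposition~\ref{prop:grid} and rename its values $1,\dots,D$.
The cell $v$ in row $i$ and column $j$ has the \emph{site} $P_v=(8j,8i)$.
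Its \emph{axis} $d_v$ is $(1,0)$ if $i+j$ is even and $(0,1)$ otherwise.
The other of these two vectors is $d_v^\perp$.
Each edge has exactly one endpoint whose axis is parallel to it.
We always write $e=(v,w)$ with this endpoint first.
Thus $P_w=P_v+8\omega_e d_v$ for a sign $\omega_e\in\{-1,1\}$, and $d_w=d_v^\perp$.
The two positions
\[ Z_e^\pm=P_v+4\omega_e d_v\pm3d_w \]
have distance $5$ from $P_v$ and $P_w$, and distance at least $\sqrt{41}$ from all other sites.

We use an integer constant $k$, to be fixed in Section~\ref{subsec:costproof}, and the constants
\[ \alpha_a=8^a\ \ (1\leq a\leq D),\quad M=7\cdot8^D,\quad r=\tfrac1{32},\quad \Lambda=D+k+8M,\quad N=2^{20}\Lambda \ . \]
Each point $c$ has a \emph{base} $\bar c$ and an \emph{offset} $\xi_c$.
There are four kinds of points.
\begin{itemize}
\item For each cell $v$ and value $a$ there is a \emph{candidate} $(v,a)$, with base $P_v$ and offset
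\[ u_{v,a}=\alpha_a d_v+\frac{\eta_{v,a}}{k}\,d_v^\perp \ . \]
\item For each cell $v$ there are $4N$ \emph{ballast points} with offset $0$, namely $N$ at each of the four bases $P_v\pm r d_v$ and $P_v\pm r d_v^\perp$.
\item For each cell $v$ there are $k$ \emph{pull points} with base $P_v+rd_v^\perp$ and offset $0$.
\item For each edge $e=(v,w)$, each sign $\pm$ and each integer $i$ with $-M\leq i<M$ there is a \emph{link point} with base $Z_e^\pm$ and offset $\frac18t^\pm_{e,i}\,\omega_ed_v$. Its \emph{threshold} is
\[ t^-_{e,i}=i+\tfrac12 \qquad\text{or}\qquad t^+_{e,i}=i+\tfrac12+\theta_{e,i} \ . \]
\end{itemize}
The numbers $\eta_{v,a}$ and $\theta_{e,i}$ are also fixed in Section~\ref{subsec:costproof}.
They are bounded by absolute constants, and hence so are all offsets.
The total number of points is $n=\Theta(L)$.

The ballast forces one candidate of each cell to be open.
The link points of $e$ reproduce the table $E_e$, up to terms that depend on only one endpoint.
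The pull points cancel these terms.

Let $E_{\max}\geq1$ be an integer bound on the absolute values of the table entries, and put
\[ \lambda=\frac1{16E_{\max}} \ ,\qquad \delta=\frac{\lambda}{c_0L^2} \ . \]
Here $c_0$ is a sufficiently large integer constant, chosen last.
The constants hidden in $\cO(\cdot)$ below do not depend on $I$, $p$ or $c_0$.

The \emph{ideal position} of $c$ is $\bar c+\delta\xi_c$.
We place the points one after another on the lattice $(\delta^2/n)\Z^2$, each at an unused position within distance $\cO(\delta^2)$ of its ideal position.
For this, approximate the ideal position to within $\delta^2$, round to the lattice, and move at most $n$ lattice steps to a free position.
This gives a set $C$ of $n$ distinct points.
The opening cost is $N$, so the objective is
\[ \phi(O)=\cost_q(O)+N\abs{O} \ . \]
The instance $\Phi(I)$ is obtained by multiplying all coordinates by the integer $n/\delta^2$ and the opening cost by $(n/\delta^2)^q$.
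All numbers are then integers of polynomial length.
We carry out the analysis before this scaling.
In these units, rounding distances up changes each of them by at most $\delta^2/n$, which is covered by all error terms below.

\begin{definition}
For a configuration $\sigma$ let $O_\sigma=\{(v,\sigma_v)\mid v\text{ is a cell}\}$.
Solutions of this form are called \emph{reasonable}.
\end{definition}

We set $\Psi(O_\sigma)=\psi(\sigma)$, and map all other solutions to an arbitrary fixed assignment.

\subsection[(Phi,Psi) is a PLS-Reduction]{$(\Phi,\Psi)$ is a PLS-Reduction}

Correctness rests on two lemmas, which we prove in Sections~\ref{subsec:costproof} and~\ref{subsec:reasonableproof}.

\begin{lemma}\label{lem:cost}
The constant $k$ and the numbers $\eta_{v,a},\theta_{e,i}=\cO(1)$ can be chosen so that $\Phi$ is computable in time polynomial in $s$ and $p$, and for all configurations $\sigma,\sigma'$,
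\[ E(\sigma)<E(\sigma')\ \Longrightarrow\ \phi(O_\sigma)<\phi(O_{\sigma'}) \ . \]
\end{lemma}

\begin{lemma}\label{lem:reasonable}
If a nonempty set $O\subset C$ is not reasonable, then it has a cheaper single-swap neighbour, and it is more expensive than every reasonable solution.
\end{lemma}

\begin{corollary}\label{cor:correct}
If $O$ has no cheaper single-swap neighbour, then $O=O_\sigma$ for a clean $\sigma$, and $\Psi(O)$ is locally optimal for $I$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:reasonable}, we have $O=O_\sigma$ for some $\sigma$.
A change of one cell is a single swap, so by Lemma~\ref{lem:cost} no such change lowers $E(\sigma)$.
Now apply (G1).
\end{proof}

Every $p$-swap local optimum is a single-swap local optimum.
Hence $(\Phi,\Psi)$ is a PLS-reduction.

\subsection{Proof of Lemma~\ref{lem:cost}}\label{subsec:costproof}

We expand $\phi(O_\sigma)$ to first order in $\delta$.
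We then choose $\eta$ and $k$ so that the first-order term hardly depends on $\sigma$ when $\theta=0$.
Finally we use $\theta$ to remove the remaining dependence and to insert the energy.

\paragraph{Step 1: The first-order term.}
In $O_\sigma$, the candidates, ballast points and pull points of $v$ are served by $(v,\sigma_v)$.
The link points of $(v,w)$ are served by $(v,\sigma_v)$ or by $(w,\sigma_w)$.
All these distances are bounded, so using ideal positions causes an error of $\cO(\delta^2)$ per point.
For $r\leq\norm{x}\leq5$ and bounded $\xi$ we have
\[ \norm{x+\delta\xi}^q=\norm{x}^q+\delta\,q\norm{x}^{q-2}\ip{x}{\xi}+\cO(\delta^2) \ . \]
Put $\beta=qr^{q-1}$ and $\gamma=q5^{q-2}$.
The terms of order zero do not depend on $\sigma$.
We collect the coefficients of $\delta$.

Let $\sigma_v=a$.
The contributions of opposite ballast points cancel.
The $k$ pull points contribute $-k\beta\ip{d_v^\perp}{u_{v,a}}=-\beta\eta_{v,a}$ in total.
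The candidates of $v$ contribute
\[ J_v(a)=[q=1]\sum_{a'=1}^D\norm{u_{v,a}-u_{v,a'}} \ , \]
since their cost is $\cO(\delta^2)$ if $q=2$.

Now let $e=(v,w)$, $\sigma_v=a$ and $\sigma_w=b$, and write
\[ X^\pm=\ip{4\omega_ed_v\pm3d_w}{u_{v,a}} \ ,\qquad Y^\pm=\ip{-4\omega_ed_v\pm3d_w}{u_{w,b}} \ . \]
A link point with base $Z_e^\pm$ and threshold $t$ contributes $\gamma$ times
\[ \min\Bigl\{\frac t2-X^\pm,\ -\frac t2-Y^\pm\Bigr\}=-\frac{X^\pm+Y^\pm}2-\frac12\abs{t-(X^\pm-Y^\pm)} \ . \]
If all $\theta_{e,i}$ are $0$, the link points of $e$ therefore contribute $\gamma G_e(a,b)$, where
\[ G_e(a,b)=-M\sum_{\pm}(X^\pm+Y^\pm)-\frac12\sum_\pm\sum_{i=-M}^{M-1}\abs{i+\tfrac12-(X^\pm-Y^\pm)} \ . \]
So for $\theta=0$ the coefficient of $\delta$ in $\phi(O_\sigma)$ is
\begin{equation}\label{eq:first}
\sum_v\bigl(J_v(\sigma_v)-\beta\eta_{v,\sigma_v}\bigr)+\gamma\sum_{e=(v,w)}G_e(\sigma_v,\sigma_w) \ .
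\end{equation}

\paragraph{Step 2: The choice of $\eta$ and $k$.}
Let $J^0$ and $G_e^0$ be the functions obtained from $J_v$ and $G_e$ by replacing every offset $u_{v,a}$ with $\alpha_ad_v$.
Then $J^0(a)=[q=1]\sum_{a'}\abs{\alpha_a-\alpha_{a'}}$.
The numbers $X^\pm$ and $Y^\pm$ become $4\omega_e\alpha_a$ and $\pm3\alpha_b$.
For every integer $x$ with $\abs{x}\leq M$ we have
\[ \sum_{i=-M}^{M-1}\abs{i+\tfrac12-x}=\frac{(M+x)^2+(M-x)^2}{2}=x^2+M^2 \ . \]
We apply this to $x=4\omega_e\alpha_a-3\alpha_b$ and to $x=4\omega_e\alpha_a+3\alpha_b$.
The mixed terms of the two squares cancel, and we obtain
\[ G_e^0(a,b)=-8M\omega_e\alpha_a-16\alpha_a^2-9\alpha_b^2-M^2 \ . \]
This is a function of $a$ plus a function of $b$, so the pull points can cancel it.
Define the rational number $\eta_{v,a}$ by
\[ \beta\eta_{v,a}=J^0(a)-\gamma\sum_{e=(v,\cdot)}\bigl(8M\omega_e\alpha_a+16\alpha_a^2\bigr)-\gamma\sum_{e=(\cdot,v)}9\alpha_a^2 \ , \]
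where the sums run over the edges whose first, respectively second, endpoint is $v$.
These numbers are bounded in terms of $D$ alone.
Up to a term that does not depend on $\sigma$, the expression \eqref{eq:first} now equals
\[ \sum_v(J_v-J^0)(\sigma_v)+\gamma\sum_{e=(v,w)}(G_e-G_e^0)(\sigma_v,\sigma_w) \ . \]
Assign the term of each cell to one incident edge, and write the result as
\begin{equation}\label{eq:residual}
\gamma\sum_{e=(v,w)}\rho_e(\sigma_v,\sigma_w) \ .
\end{equation}
Put $\kappa_e(a,b)=4\omega_e\alpha_a-3\alpha_b$.
The quantities $J_v$, $G_e$, $X^\pm$ and $Y^\pm$ are Lipschitz functions of the candidate offsets, with constants that depend only on $D$.
Moreover, $\norm{u_{v,a}-\alpha_ad_v}=\abs{\eta_{v,a}}/k$.
So we can fix $k$, depending only on $D$, such that for all $e$, $a$ and $b$,
\begin{equation}\label{eq:small}
\abs{\rho_e(a,b)}\leq\tfrac1{16} \qquad\text{and}\qquad \abs{X^+-Y^+-\kappa_e(a,b)}\leq\tfrac14 \ .
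\end{equation}

\paragraph{Step 3: The choice of $\theta$.}
The map $\kappa_e$ takes integer values in $[-M,M]$, and it is injective.
Indeed, a collision would give $4\,\vert 8^a-8^{a'}\vert=3\,\vert 8^b-8^{b'}\vert\neq0$.
The exponent of $2$ in the left side is $2$ modulo $3$, while in the right side it is $0$ modulo $3$.
We may therefore define a function $\chi_e$ on the integers in $[-M,M]$ by
\[ \chi_e(\kappa_e(a,b))=\lambda E_e(a,b)-\rho_e(a,b) \ , \]
and by $\chi_e=0$ outside the image of $\kappa_e$.
Then $\abs{\chi_e}\leq\frac18$.
We set
\[ \theta_{e,i}=\chi_e(i+1)-\chi_e(i) \ , \]
so that $t^+_{e,i}\in[i+\frac14,i+\frac34]$.

Fix $a$ and $b$, and let $\kappa=\kappa_e(a,b)$.
By \eqref{eq:small}, both $i+\frac12$ and $t^+_{e,i}$ are at least $X^+-Y^+$ if $i\geq\kappa$, and both are at most $X^+-Y^+$ if $i<\kappa$.
Hence shifting the thresholds changes the contribution of $e$ by $\gamma$ times
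\[ \frac12\sum_{i<\kappa}\theta_{e,i}-\frac12\sum_{i\geq\kappa}\theta_{e,i}=\chi_e(\kappa)-\frac{\chi_e(-M)+\chi_e(M)}2 \ . \]
The last fraction does not depend on $a$ or $b$.
Adding these changes to \eqref{eq:residual}, we obtain
\begin{equation}\label{eq:cost}
\phi(O_\sigma)=\phi_0+\delta\gamma\lambda\,E(\sigma)+\cO(L\delta^2) \ ,
\end{equation}
where $\phi_0$ does not depend on $\sigma$.
For large $c_0$, the error term has absolute value less than $\delta\gamma\lambda/3$.
Energies are integers, so the implication of the lemma follows.

Finally, each $\theta_{e,i}$ is an explicit rational combination of a constant number of square roots of rationals.
So the ideal positions can be approximated to within $\delta^2$ in polynomial time.
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:reasonable}}\label{subsec:reasonableproof}

Let $\bar\phi$ be the objective obtained by moving every point to its base.
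There are $\cO(L)$ points, each moves by $\cO(\delta)$, and all distances are $\cO(L)$.
So for large $c_0$, every solution satisfies
\begin{equation}\label{eq:base}
\abs{\phi(O)-\bar\phi(O)}=\cO(L^2\delta)\leq\tfrac13 \ .
\end{equation}
A gap of at least $1$ in $\bar\phi$ therefore gives a strict inequality in $\phi$.
In this subsection and in Section~\ref{subsec:kmproof}, all distances and service costs refer to the bases.

The \emph{block} of a cell consists of its candidates, ballast points and pull points.
A cell $v$ \emph{owns} its block and the link points of the at most two edges $(v,\cdot)$.
Points that are not ballast are called \emph{light}.
Each cell owns at most $\Lambda$ light points, all within distance $5$ of its site.
The block of $v$ lies within distance $r$ of $P_v$, and all other points have distance at least $5$ from $P_v$.

\begin{claim}\label{claim:close}
Let $o\in O$ and $O'\supset O\setminus\{o\}$, and consider the points owned by cells whose blocks meet $O'$.
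When we pass from $O$ to $O'$, the increases in service cost sum to at most $324\Lambda$ over the light points among them, and to at most $N/4$ over the ballast points among them.
Together this is at most $N/2$.
\end{claim}

\begin{proof}
The cost of a point increases only if the point is closer to $o$ than to $O'$.
A light point under consideration is within distance $6$ of $O'$, so its increase is at most $36$.
If its cost does increase, then the site of its owner is within distance $11$ of $o$.
There are at most $9$ such sites, which gives the bound $9\cdot36\Lambda$.

A ballast point under consideration is within distance $2r$ of $O'$, so its increase is at most $(2r)^q\leq\frac1{16}$.
If its cost does increase, then it lies within distance $2r$ of $o$.
There are at most $4N$ such points.
\end{proof}

Let $O$ be a solution that is not reasonable.
We find a single-swap move that lowers $\bar\phi$ by at least $1$.

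\paragraph{Case 1: Some block does not meet $O$.}
Open one of its candidates.
This costs $N$, and it saves at least $4N((5-r)^q-r^q)\geq16N$ on the ballast of the block.

\paragraph{Case 2: All blocks meet $O$, and $\abs{O}>L$.}
Close a facility such that every block still contains an open one.
This saves $N$, and it costs at most $N/2$ by Claim~\ref{claim:close}.

\paragraph{Case 3: All blocks meet $O$, and $\abs{O}=L$.}
Then $O$ consists of one point from each block, and in some block this point is not a candidate.
Swap it for a candidate of the same block.
Every ballast point is served from its own block, both before and after the swap.
The cost of the ballast in the affected block falls from $Nr^q(2\cdot2^{q/2}+2^q)\geq4.8Nr^q$ to $4Nr^q$.
This saves at least $0.8Nr^2>800\Lambda$.
By Claim~\ref{claim:close}, the cost of the light points rises by at most $324\Lambda$.

\medskip
By \eqref{eq:base}, the solution $O$ has a cheaper single-swap neighbour.
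If we repeat these moves, then we arrive at a reasonable solution after finitely many steps.
All reasonable solutions have the same value of $\bar\phi$, so this value is at most $\bar\phi(O)-1$.
By \eqref{eq:base} again, all of them are cheaper than $O$.
\hfill$\square$

\subsection[(Phi,Psi) is a Tight Reduction]{$(\Phi,\Psi)$ is a Tight Reduction}\label{subsec:tight}

Let $\cR=\{O_\sigma\mid\sigma\text{ is clean}\}$.
The first two properties of a tight reduction follow from Corollary~\ref{cor:correct} and from (G3).
The third follows from the next statement.

\begin{corollary}\label{cor:tight}
If $O\in\cR$ and $O'$ is a cheaper $p$-swap neighbour of $O$, then $O'\in\cR$ and $\Psi(O')\in\{\Psi(O),S(\Psi(O))\}$.
\end{corollary}

\begin{proof}
Let $O=O_\sigma$.
By Lemma~\ref{lem:reasonable}, the cheaper solution $O'$ is reasonable, say $O'=O_{\sigma'}$.
The two configurations differ in at most $p$ cells, and $E(\sigma')\leq E(\sigma)$ by Lemma~\ref{lem:cost}.
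Now apply (G2).
\end{proof}

No arc of the transition graph leaves $\cR$.
So a path as in the third property has at most one arc, and $\Psi$ maps its ends to the same assignment or to the ends of an improving flip.
This proves Proposition~\ref{prop:mufl}.

\section[The K-Means Reduction]{The $K$-Means Reduction}\label{sec:km}

The same point sets work when the number of facilities is prescribed.

\begin{proposition}\label{prop:km}
For every fixed $p$, there are tight PLS-reductions from \SATF to {\normalfont DKM/$p$-Swap} and to {\normalfont KMED/$p$-Swap} in the plane.
\end{proposition}

\subsection[Modifications to (Phi,Psi)]{Modifications to $(\Phi,\Psi)$}

We use the set $C$ of Section~\ref{subsec:construction}, with $q=2$ for DKM and $q=1$ for KMED, and we set $K=L$.
The map $\Psi$ is the same as before.
On feasible solutions, $\cost_q$ and $\phi$ differ by the constant $NL$, so we continue to work with $\phi$.

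\subsection{Correctness and Tightness}

All reasonable solutions are feasible.
Lemma~\ref{lem:cost} and the second claim of Lemma~\ref{lem:reasonable} apply unchanged, and hence so does Corollary~\ref{cor:tight}.
The first claim of Lemma~\ref{lem:reasonable} used moves that change the number of facilities.
We replace it by the following lemma.

\begin{lemma}\label{lem:kmreasonable}
If $\abs{O}=L$ and $O$ is not reasonable, then $\phi(O)$ can be lowered by exchanging one open facility for a closed one.
\end{lemma}

With this lemma, the proof of Corollary~\ref{cor:correct} and the argument of Section~\ref{subsec:tight} apply word for word.
This gives Proposition~\ref{prop:km}, and with Proposition~\ref{prop:mufl} it gives Theorem~\ref{thm:main}.

\subsection{Proof of Lemma~\ref{lem:kmreasonable}}\label{subsec:kmproof}

If all blocks meet $O$, then Case~3 of Section~\ref{subsec:reasonableproof} provides the exchange.
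So assume that the set $A$ of cells whose blocks do not meet $O$ is nonempty.
One facility may now serve many distant blocks, so closing it can be expensive.
We define one exchange for each $v\in A$ and show that they are improving on average.

Reserve one open facility in the block of each cell outside $A$.
Call the remaining $\abs{A}$ open facilities \emph{surplus}.
For $v\in A$, let $\pi(v)\in O$ be a facility nearest to $P_v$, and let $\Delta_v\geq5$ be its distance from $P_v$.

As in \cite{arya04}, we choose for each $v\in A$ a surplus facility $o_v$ with $\pi^{-1}(o_v)\subset\{v\}$, such that no facility is chosen more than twice.
To see that this is possible, let $n_0$, $n_1$ and $n_2$ count the surplus facilities with no, one, and at least two preimages under $\pi$.
Then $n_1+2n_2\leq\abs{A}=n_0+n_1+n_2$, so $n_2\leq n_0$.
Give each surplus facility with exactly one preimage to that preimage.
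The remaining $n_0+n_2\leq2n_0$ cells can share the $n_0$ surplus facilities without a preimage.

Let $O_v=(O\setminus\{o_v\})\cup\{(v,1)\}$.
We bound $\bar\phi(O_v)-\bar\phi(O)$ in three parts.
\begin{enumerate}
\item All reserved facilities stay open.
By Claim~\ref{claim:close}, the cost of the points owned by cells outside $A$ rises by at most $N/2$.
\item The cost of the ballast of $v$ falls by at least $4N((\Delta_v-r)^q-r^q)\geq3.6N\Delta_v^q$.
\item Let $c$ be any other point, and let $w\in A$ be its owner.
The set $O_v$ has a facility within distance $\Delta_w$ of $P_w$, namely $\pi(w)$ if $w\neq v$ and $(v,1)$ if $w=v$.
If $c$ is ballast, then its cost rises by at most $(\Delta_w+r)^q-(\Delta_w-r)^q\leq\Delta_w^q/40$.
If $c$ is light, then its cost rises by at most $(\Delta_w+5)^q\leq4\Delta_w^q$.
\end{enumerate}
The cost of $c$ in the third part rises only if $o_v$ is its unique nearest facility in $O$.
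For each $c$, this happens for at most two cells $v$.
Summing over $A$ and using $N=2^{20}\Lambda$, we obtain
\[ \sum_{v\in A}\bigl(\bar\phi(O_v)-\bar\phi(O)\bigr)\leq\sum_{v\in A}\Bigl(\frac N2-3.6N\Delta_v^q+2\cdot4N\cdot\frac{\Delta_v^q}{40}+2\Lambda\cdot4\Delta_v^q\Bigr)\leq-N\abs{A} \ . \]
So one of the exchanges lowers $\bar\phi$ by at least $N$.
By \eqref{eq:base}, it also lowers $\phi$.
\hfill$\square$

\section{Application to Large Swaps}\label{sec:large}

We needed $p$ to be fixed only so that the neighbourhood and the reduction have polynomial size.
Corollaries~\ref{cor:correct} and~\ref{cor:tight} hold for every $p$ and for all three problems, and the number of points grows only linearly with $p$.

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Take an instance $I$ of large size $s$ and an assignment $T$ as in the last part of Theorem~\ref{thm:sat}.
There is a constant $c$ such that, for every $p$, our construction has $n$ points with $p<n\leq ps^c$.
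Choose $p=s^{\lceil c/\epsilon\rceil}$.
Then $n\leq p^{1+\epsilon}$, and hence $n^{1-\epsilon}\leq p$.

Start at a solution $O\in\cR$ with $\Psi(O)=T$.
By Corollary~\ref{cor:tight}, every sequence of improving $p$-swaps stays in $\cR$, and each step changes the image under $\Psi$ by at most one improving flip.
By Corollary~\ref{cor:correct}, the sequence can be at a single-swap local optimum only if this image is locally optimal.
This takes at least $2^{s^{\zeta_0}}$ steps.
Since $n\leq s^{c+\lceil c/\epsilon\rceil}$, the theorem follows with $\zeta=\zeta_0/(c+\lceil c/\epsilon\rceil)$.
\end{proof}

\section{Open Problems}

Our instances have integer coordinates of exponential magnitude.
Polynomially bounded coordinates would not do, because the cost would then be a polynomially bounded integer and local search would stop after polynomially many steps.
The construction also depends on very precise positions, so it says nothing about randomly perturbed inputs.

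We have not treated discrete fuzzy $K$-means, for which Brauer also proved tight PLS-completeness in unbounded dimension \cite{brauer17}.
There every client interacts with every open facility, whereas the proof of \eqref{eq:cost} uses that a client depends on at most two adjacent cells.
It remains to decide whether that problem is PLS-complete in the plane as well.

\end{document}
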